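\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\out}{\operatorname{out}}

\title{The Price of a Wrong Label in Leave-One-Out Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be a binary class of VC dimension $d\ge1$ on a finite set. We construct
a single leave-one-out rule that, on every labeling at Hamming distance
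$r\ge1$ from $\F$, makes at most
\[
 d+r+O\Bigl(\sqrt{dr\log(e+d/r)}\Bigr)
\]
mistakes. It thus has both the coefficient one on $d$ of Haussler,
Littlestone, and Warmuth and the coefficient one on $r$ of Mathiasen, Qian,
and Zhivotovskiy. A remainder of order $\sqrt{dr}$ is necessary even when
$r$ is much smaller than $d$: one wrong label can cost order $\sqrt d$
additional mistakes. The upper bound remains true when $d$ is the optimal
realizable error in place of the VC dimension. In this form the remainder
has the optimal order, including the logarithm. We also show that allowing
one wrong label can raise the VC dimension from $d$ to $2d+1$, and that an
optimal agnostic PAC learner can have coefficient $1+\varepsilon$ on $d/n$.
\end{abstract}

\section{Introduction}

In leave-one-out prediction, each label of a finite sample is predicted from
all the others. Let $P$ be a finite set, let $V_P=\{-1,+1\}^P$, and let
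$\F\subseteq V_P$ be nonempty. We write $\rho_\F(v)$ for the Hamming distance
from $v$ to $\F$ and $B_r(\F)=\{v:\rho_\F(v)\le r\}$. A deterministic
leave-one-out rule is an orientation $\sigma$ of the cube $V_P$, and its
number of mistakes on $v$ is the outdegree $\out(v;\sigma)$.

Two bounds with a sharp leading constant are known when $\VC(\F)\le d$.
Haussler, Littlestone, and Warmuth \cite{HLW} found an orientation with
$\out(v;\sigma)\le d$ for all $v\in\F$, but with no guarantee outside $\F$.
Improving Long's bound $15(d+\rho_\F(v))$ \cite{Long}, Mathiasen, Qian, and
Zhivotovskiy \cite[Theorem~2]{MQZ} found an orientation with
\begin{equation}\label{eq:mqz}
 \out(v;\sigma)\le\rho_\F(v)+120\sqrt{d\rho_\F(v)}+7202d
 \qquad\text{for all }v\in V_P,
\end{equation}
and derived an optimal agnostic PAC learner from it. Later work treats
partial concept classes \cite{Zou} and finite classes under bounded losses
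\cite{GaoQian}, again up to a constant factor in the complexity term.

These two bounds leave open what a few wrong labels cost. After one label
is changed, the guarantee jumps from $d$ to more than $7202d$. Also, for
$\rho_\F(v)\le d$ the square root in \eqref{eq:mqz} is absorbed by the last
term, so lower bounds up to constants cannot tell whether it is needed. We
ask whether both coefficients can equal one and, if so, what remains after
subtracting $d+\rho_\F(v)$.

To make this precise, let $E_U$ be the set of cube edges inside $U$, and put
\[
 \dens(U)=\max_{\varnothing\ne U'\subseteq U}\frac{|E_{U'}|}{|U'|},
 \qquad
 \lambda(\F)=\max_{T\subseteq P}\dens(\F|_T).
\]
The density of $U$ is the minimax expected number of mistakes of a randomized
rule on labelings from $U$. Hence $\lambda(\F)$ is the optimal realizable
error on the worst subsample. By \cite{HLW}, and because a cube of dimension
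$m$ has density $m/2$,
\begin{equation}\label{eq:lambda}
 \VC(\F)/2\le\lambda(\F)\le\VC(\F).
\end{equation}
The minimax errors with at most $r$ wrong labels are
\[
 \Phi(d,r)=\sup_{\VC(\F)\le d}\dens(B_r(\F)),
 \qquad
 \Psi(d,r)=\sup_{\lambda(\F)\le d}\dens(B_r(\F)),
\]
where the suprema also range over $P$. Hamming balls show that
$d+r\le\Phi(d,r)\le\Psi(d,r)$. Our main results are the following.

\begin{theorem}[Both coefficients can equal one]\label{thm:upper}
Let $d\ge1$ be an integer and suppose that $\lambda(\F)\le d$, which holds in
particular if $\VC(\F)\le d$. There is an orientation $\sigma$ such that, for
every $v\in V_P$ and $k=\rho_\F(v)+1$,
\begin{equation}\label{eq:upper}
 \out(v;\sigma)\le d+\rho_\F(v)+15000\sqrt{dk\log(e+d/k)}.
\end{equation}
\end{theorem}

\begin{theorem}[The two costs are not additive]\label{thm:lower}
There are universal constants $c,k_0>0$ such that, for all integers
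$d,r\ge1$ with $\max(d,r)\ge k_0$,
\begin{align}
 \Phi(d,r)&\ge d+r+c\sqrt{dr},\label{eq:lower-vc}\\
 \Psi(d,r)&\ge d+r+c\sqrt{dr\log(e+d/r)}.\label{eq:lower-lambda}
\end{align}
\end{theorem}

In this range the two theorems determine $\Psi(d,r)-d-r$ up to universal
constants. For VC classes they give $\Phi(d,r)=(1+o(1))(d+r)$ whenever
$r/d$ tends to zero or to infinity. They determine the remainder
$\Phi(d,r)-d-r$ up to a factor of order $\sqrt{\log(e+d/r)}$, and we leave
open whether this factor is needed for VC classes. In particular, the worst
case price of the first wrong label lies between $\sqrt d$ and
$\sqrt{d\log d}$ in order.

The rule behind Theorem~\ref{thm:upper} erases a random set of observed
labels, conditions on the remaining ones being realizable, and runs an
optimal realizable rule on them. Section~\ref{sec:upper} bounds its
additional mistakes by the derivative of the probability of this event.
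Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Its main ingredient
is a sequential predictor whose numbers of right and wrong guesses can be
exchanged by changing one label. Section~\ref{sec:pac} strengthens the PAC
bound of \cite{MQZ} by making the coefficient of $d/n$ arbitrarily close to
one.

\section{Realizable restrictions and the upper bound}\label{sec:upper}

Let $v^{\oplus p}$ denote $v$ with coordinate $p$ flipped. A \emph{rule} on
$V_P$ is a family $w_{v,p}\in[0,1]$ with $w_{v,p}+w_{v^{\oplus p},p}=1$ for
all $v$ and $p$. Here $w_{v,p}$ is the probability of a mistake at $p$, and
$M_w(v)=\sum_pw_{v,p}$ is the expected number of mistakes. Orientations are
the rules with values in $\{0,1\}$.

Every rule satisfies $|E_U|\le\sum_{v\in U}M_w(v)$ for all $U$. Hall's theorem
in its fractional and integral forms therefore gives two standard facts
\cite{HLW,Asilis}. First, for nonempty $U$,
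\begin{equation}\label{eq:hall}
 \min_w\max_{v\in U}M_w(v)=\dens(U).
\end{equation}
Second, for every rule $w$ there is an orientation with
$\out(v;\sigma)\le\lceil M_w(v)\rceil$ for all $v$.

Under $\Prob_t$, let the random set $T\subseteq P$ omit each coordinate
independently with probability $t\in[0,1]$. Define
\[
 \Delta_v=\{T\subseteq P:v|_T\in\F|_T\},
 \qquad Z_v(t)=\Prob_t(T\in\Delta_v).
\]
The family $\Delta_v$ is closed under taking subsets. It contains every set
that avoids the disagreements between $v$ and a fixed nearest member of $\F$,
so
\begin{equation}\label{eq:Z}
 t^{\rho_\F(v)}\le Z_v(t)\le1.
\end{equation}

\begin{lemma}[Conditioning on realizability]\label{lem:key}
Suppose that $\lambda(\F)\le d$. Let $\pi$ be continuously differentiable on
$[0,1]$ and positive on $[0,1)$, with $\pi(1)=0$. There is a rule $w$ such
that, for every $v\in V_P$,
\begin{equation}\label{eq:key}
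 M_w(v)\int_0^1\pi(t)Z_v(t)\,dt
 \le\int_0^1\left(\frac{d\,\pi(t)}{1-t}-\pi'(t)\right)Z_v(t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
For each $T\subseteq P$, use \eqref{eq:hall} to fix a rule $u^T$ on $V_T$ with
at most $d$ expected mistakes on every member of $\F|_T$. We abbreviate
$u^T_{v|_T,p}$ to $u^T_{v,p}$ and write $T-p=T\setminus\{p\}$ and
$T+p=T\cup\{p\}$. Set
\[
 w_{v,p}=
 \frac{\int_0^1\pi(t)\,\E_t\bigl[\one\{T-p\in\Delta_v\}\,u^{T+p}_{v,p}\bigr]\,dt}
      {\int_0^1\pi(t)\,\Prob_t(T-p\in\Delta_v)\,dt}.
\]
The event $\{T-p\in\Delta_v\}$ is the same for $v$ and $v^{\oplus p}$, and
each $u^{T+p}$ is a rule. Hence $w$ is a rule. Since $\Delta_v$ is closed
under subsets, the denominator is at least $\int_0^1\pi Z_v>0$.

For the numerator, we separate the cases according to whether the hidden
label preserves realizability:
\begin{equation}\label{eq:split}
 \E_t\bigl[\one\{T-p\in\Delta_v\}u^{T+p}_{v,p}\bigr]
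 \le\E_t\bigl[\one\{T+p\in\Delta_v\}u^{T+p}_{v,p}\bigr]
 +\Prob_t(T-p\in\Delta_v,\ T+p\notin\Delta_v).
\end{equation}
The set $T+p$ has the law of $T$ given $p\in T$. Thus, for $t<1$, the first
terms on the right sum over $p$ to
\[
 \frac1{1-t}\,\E_t\Bigl[\one\{T\in\Delta_v\}\sum_{p\in T}u^T_{v,p}\Bigr]
 \le\frac{d\,Z_v(t)}{1-t}.
\]
The second term in \eqref{eq:split} is the partial derivative of
$\Prob(T\in\Delta_v)$ with respect to the probability of omitting $p$. These
terms therefore sum to $Z_v'(t)$, which is the Margulis--Russo formula
\cite{ODonnell}. Finally,
\[
 \int_0^1\pi Z_v'=-\pi(0)Z_v(0)-\int_0^1\pi'Z_v\le-\int_0^1\pi'Z_v,
\]
and \eqref{eq:key} follows.
\end{proof}

\begin{remark}[Relation to earlier constructions]
The lemma combines ideas from several sources.
\begin{itemize}
\item Averaging over restrictions that hide the predicted coordinate is the
device used to build rules in \cite{Asilis} and \cite[Lemma~2.1]{MQZ}. The
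latter fits an empirical risk minimizer to half of the coordinates. To keep
the coefficient of $d$, we retain almost all coordinates and use an optimal
realizable rule.
\item Running a realizable learner on selected subsamples is a familiar way
to obtain agnostic guarantees; see, for example, \cite{DMY,HKLM}. Those
reductions lose at least a constant factor in the complexity term.
\item For online prediction with finitely many experts, a bound with both
leading constants sharp appears in \cite{CFHHSW}. Filmus, Hanneke, Mehalel,
and Moran \cite{FHMM} obtain the analogue of \eqref{eq:mqz} for Littlestone
classes. These complexity measures cannot be bounded in terms of the VC
dimension.
\end{itemize}
\end{remark}

One choice of $\pi$ serves all distances below $d$. Conditioning moves the
erasure probability to the appropriate scale without an estimate of
$\rho_\F(v)$.

\begin{lemma}\label{lem:small}
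If $d\ge1$ is an integer and $\lambda(\F)\le d$, there is a rule $w$ such that,
whenever $k=\rho_\F(v)+1\le d$,
\[
 M_w(v)\le d+29\sqrt{dk\log(e+d/k)}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:key} with $\pi(t)=(1-t)^de^{dt}=e^{-g(t)}$, where
\[
 g(t)=d\left(\log\frac1{1-t}-t\right),\qquad g'(t)=\frac{d}{1-t}-d.
\]
The integrand on the right of \eqref{eq:key} is $(d+2g')\pi Z_v$. Let
$I=\int_0^1\pi Z_v$ and $t_0\in(0,1)$. We use $g'\le g'(t_0)$ on $[0,t_0]$ and
$Z_v\le1$ on $[t_0,1]$. Since $\int_{t_0}^1g'\pi=\pi(t_0)$, this gives
\begin{equation}\label{eq:t0}
 M_w(v)\le d+2g'(t_0)+\frac{2\pi(t_0)}I.
\end{equation}

Put $\alpha=\sqrt{k/d}\le1$ and $h=k\log(e/\alpha)$. Then $k\le h\le d$,
because $\log(e/\alpha)\le1/\alpha$. The power series of $g$ shows that
$g(t)\ge dt^2/2$ for all $t$ and $g(t)\le dt^2$ for $t\le1/2$. By
\eqref{eq:Z},
\[
 I\ge e^{-k/4}\int_0^{\alpha/2}t^{k-1}\,dt
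 \ge\frac{(\alpha/e)^k}k=\frac{e^{-h}}k.
\]
Choose $t_0$ with $g(t_0)=h$. Then $\pi(t_0)/I\le k\le\sqrt{dh}$. Moreover,
$t_0\le\sqrt{2h/d}$ and $\log\frac1{1-t_0}=h/d+t_0\le2$, so
$g'(t_0)=dt_0/(1-t_0)\le e^2\sqrt{2dh}$. Now \eqref{eq:t0} yields
$M_w(v)\le d+23\sqrt{dh}$. The claim follows from
$h\le\frac32k\log(e+d/k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $w$ be the rule of Lemma~\ref{lem:small}. By \eqref{eq:lambda} we have
$\VC(\F)\le2d$, so \eqref{eq:mqz} provides a rule $w'$ with
\[
 M_{w'}(v)\le\rho_\F(v)+170\sqrt{d\rho_\F(v)}+14404d.
\]
Define
\[
 \theta_{v,p}=\min\left(1,\
 \frac{1+\min(\rho_\F(v),\rho_\F(v^{\oplus p}))}d\right),
 \qquad
 \bar w_{v,p}=(1-\theta_{v,p})w_{v,p}+\theta_{v,p}w'_{v,p}.
\]
The coefficient $\theta$ is the same at both ends of an edge, so $\bar w$ is a
rule. If $\rho_\F(v)\ge d$, then $\theta_{v,p}=1$ for all $p$, and
$M_{\bar w}(v)\le\rho_\F(v)+14574\sqrt{dk}$. Otherwise $k\le d$,
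$\theta_{v,p}\le k/d$, and $M_{w'}(v)\le14575d$. In this case
\[
 M_{\bar w}(v)\le M_w(v)+14575k\le d+14604\sqrt{dk\log(e+d/k)}.
\]
Rounding $\bar w$ to an orientation adds less than one mistake, which proves
\eqref{eq:upper}.
\end{proof}

\begin{remark}
Under the assumption $\lambda(\F)\le d$, the remainder cannot be made to
vanish on $\F$. Let $\F$ be the complement of a Hamming code of length
$2d+1$. Its induced graph is $2d$-regular, and its proper projections have at
most $2d$ coordinates, so $\lambda(\F)=d$. If all outdegrees on $\F$ are at
most $d$, the edges inside $\F$ exhaust them. Every codeword then has
outdegree $2d+1$, although it is at distance one from $\F$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Products and counting}

For integers $d,r\ge0$, let $\phi(d,r)=\Phi(d,r)-d-r$ and
$\psi(d,r)=\Psi(d,r)-d-r$. The first lemma reduces
Theorem~\ref{thm:lower} to the cases $r=1$ and $d=1$. The second turns a lower
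bound on the size of a set into a lower bound on the density of one of its
projections.

\begin{lemma}\label{lem:product}
The functions $\phi$ and $\psi$ are nonnegative and superadditive in the pair
$(d,r)$, and hence nondecreasing in each argument. If $\VC(\F)\le d$ and
$\varnothing\ne U\subseteq B_r(\F)$, then $\Phi(d,r)\ge\lambda(U)$.
\end{lemma}

\begin{proof}
A Hamming ball of radius $d$ has VC dimension at most $d$, and its
$r$-neighborhood is the ball of radius $d+r$. The ratio of edges to vertices
in the latter is the mean distance to its center. This tends to $d+r$ as
$|P|\to\infty$, which proves nonnegativity.

Consider a product $\F_1\times\F_2$ on disjoint coordinate sets. The VC
dimension is subadditive under products. So is $\lambda$: a projection of a
product is a product, and the edges in the directions of one factor can be
counted with the other factor fixed. Also,
$B_{r_1+r_2}(\F_1\times\F_2)\supseteq B_{r_1}(\F_1)\times B_{r_2}(\F_2)$, and
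ratios of edges to vertices add under products. This proves superadditivity.
The last assertion follows from $U|_T\subseteq B_r(\F|_T)$ and
$\VC(\F|_T)\le d$.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $\beta>0$. If $U\subseteq\{-1,+1\}^n$ satisfies
$\lambda(U)\le(n-\beta\sqrt n)/2$, then $2^{-n}|U|\le e^{-\beta^2/2}+o(1)$ as
$n\to\infty$, uniformly in $U$.
\end{lemma}

\begin{proof}
Let $m=\lceil n-\beta\sqrt n\rceil$. A projection $U'$ of $U$ onto $j>m$
coordinates has at most $m|U'|/2$ edges, so some direction carries at most
$m|U'|/(2j)$ of them. Deleting that coordinate reduces the size of $U'$ by
exactly the number of edges in its direction. Repeating until $m$ coordinates
remain, we obtain
\[
 2^m\ge|U|\prod_{j=m+1}^n\left(1-\frac m{2j}\right),
 \qquad\text{that is,}\qquad
 2^{-n}|U|\le\prod_{j=m+1}^n\left(1+\frac{j-m}j\right)^{-1}.
\]
The last product tends to $e^{-\beta^2/2}$.
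\end{proof}

\subsection{A mistake count that one label can reverse}

Let $s(x)=+1$ for $x\ge0$ and $s(x)=-1$ for $x<0$. For $v\in\{-1,+1\}^m$,
define
\[
 W_0=0,\qquad W_i=W_{i-1}-s(W_{i-1})\,v_i,\qquad
 \kappa(v)=\frac{m+W_m}2.
\]
This is a discrete form of Tanaka's equation. It describes a predictor that
guesses $s(W_{i-1})$ for $v_i$. The walk rises after a mistake and falls
otherwise, so $\kappa(v)$ is the number of mistakes. The map from $v$ to the
increments of the walk is a bijection of the cube. Hence $\kappa(v)$ has law
$\operatorname{Bin}(m,1/2)$ when $v$ is uniform.

\begin{lemma}[Forcing and reflection]\label{lem:tanaka}
The count $\kappa$ has the following properties.
\begin{enumerate}
\item[(i)] For every $S\subseteq\{1,\ldots,m\}$ there is $\tau\in V_S$ such
that $\kappa(v)\ge|S|$ whenever $v|_S=\tau$.
\item[(ii)] Every $v$ is within Hamming distance one of some $v'$ with
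$\kappa(v')=m-\kappa(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $j_i=|S\cap\{1,\ldots,i\}|$ and put
$\tau_i=-s(2j_{i-1}-(i-1))$ for $i\in S$. Suppose that $v|_S=\tau$. We show by
induction that the first $i$ guesses include at least $j_i$ mistakes. The
only case to check is when $i\in S$ and exactly $j_{i-1}$ mistakes have been
made. Then $W_{i-1}=2j_{i-1}-(i-1)$, so the next guess is $-\tau_i$, which is
wrong.

For (ii), take $v'=v$ if $W_m=0$. Otherwise let $p-1$ be the last zero of the
walk, and let $W'$ be the walk of $v'=v^{\oplus p}$. Then $W'_p=-W_p$. For
$i>p$ we have $W_{i-1}\ne0$, and therefore $s(-W_{i-1})=-s(W_{i-1})$. By
induction $W'_i=-W_i$ for all $i\ge p$.
\end{proof}

\begin{corollary}[One wrong label can double the VC dimension]\label{cor:double}
For every $d\ge1$, the maximum of $\VC(B_1(\F))$ over classes with
$\VC(\F)\le d$ is $2d+1$.
\end{corollary}

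\begin{proof}
Take $m=2d+1$ and $\F=\{v:\kappa(v)\le d\}$. By (i), no set of size $d+1$ is
shattered. By (ii), $B_1(\F)$ is the whole cube. Conversely, split any $2d+2$
coordinates into two sets of size $d+1$. If $\VC(\F)\le d$, each carries a
pattern missed by $\F$, and their concatenation is missed by $B_1(\F)$.
\end{proof}

\begin{remark}[Relation to McMullen's problem]
Predictors whose guess depends only on the time and the number of mistakes
are modeled on the travels in Lawrence oriented matroids of Ram\'irez
Alfons\'in \cite{RA}. Reflection in a diagonal appears in the work of
Garc\'ia-Col\'in and Larman \cite{GCL}. In dual language, they obtain the
doubling for halfspaces with two changed labels. For halfspaces and one
changed label, the question is McMullen's problem on projective images of
point sets. Corollary~\ref{cor:double} concerns general VC classes and does
not settle that problem.
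\end{remark}

A cube of dimension $2d+1$ has density only $d+\frac12$, so
Corollary~\ref{cor:double} does not yet give \eqref{eq:lower-vc}. To gain
order $\sqrt d$, we let the changed label choose which of several blocks to
reflect. The same calculation covers the case $d=1$.

\begin{lemma}\label{lem:one}
There is $c_1>0$ such that $\phi(k,1)\ge c_1\sqrt k$ and
$\phi(1,k)\ge c_1\sqrt k$ for all sufficiently large $k$.
\end{lemma}

\begin{proof}
Fix $Q=10^4$ and $a=\sqrt{2Q\log Q}<430$. Let $n$ be the least multiple of $Q$
with $n\ge2k+a\sqrt{2k}$, so that $n-2k=(a+o(1))\sqrt n$. Split the
coordinates into $Q$ blocks of length $m=n/Q$. Given a count $\kappa_b(v)$ for
each block, define
\[
 U=\Bigl\{v:\ m-\kappa_b(v)+\sum_{b'\ne b}\kappa_{b'}(v)\le k
 \ \text{ for some }b\Bigr\}.
\]
We use two choices of the counts.
\begin{itemize}
\item Let $\kappa_b$ be the count of Lemma~\ref{lem:tanaka} on block $b$, and
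let $\F=\{v:\sum_b\kappa_b(v)\le k\}$. Applying (i) in every block gives
$\VC(\F)\le k$, and (ii) gives $U\subseteq B_1(\F)$.
\item Let $\kappa_b$ be the number of entries $-1$ in block $b$, and let
$\F=\{f_1,\ldots,f_Q\}$, where $f_b$ equals $-1$ exactly on block $b$. Then
$\VC(\F)=1$ and $U=B_k(\F)$.
\end{itemize}
By Lemma~\ref{lem:product}, it suffices to bound $\lambda(U)$ from below in
both cases.

For uniform $v$, the counts are independent with law
$\operatorname{Bin}(m,1/2)$ under either choice. Put
$Y_b=(m-2\kappa_b)/\sqrt m$. For each $b$, the set $U$ contains the event
\[
 Y_b<0,\qquad Y_{b'}>0\ \text{ for all }b'\ne b,\qquad
 \sum_{b'=1}^Q|Y_{b'}|\ge\frac{n-2k}{\sqrt m}.
\]
These $Q$ events are disjoint. Let $G_1,\ldots,G_Q$ be independent standard
Gaussian variables with average $\bar G$, and let
$\gamma=a/\sqrt Q=\sqrt{2\log Q}$. Symmetry and the central limit theorem give
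\[
 \liminf_{k\to\infty}2^{-n}|U|
 \ge Q\,\Prob\bigl(\bar G\ge\gamma,\ \min_bG_b>0\bigr).
\]
The residuals $G_b-\bar G$ are jointly independent of $\bar G$ and have
variance less than one. They all exceed $-\gamma$ with probability at least
$1-\frac Q2e^{-\gamma^2/2}=\frac12$. Also,
\[
 \Prob(\bar G\ge\gamma)=\Prob(G_1\ge a)
 \ge\frac a{1+a^2}\frac{e^{-a^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-a^2/2}}{3a}.
\]
Since $Q/(6a)>e$, the limit inferior is strictly larger than $e^{-\beta^2/2}$
for $\beta=\sqrt{a^2-2}$. By Lemma~\ref{lem:count}, for large $k$,
\[
 \lambda(U)>\frac{n-\beta\sqrt n}2=k+\frac{a-\beta+o(1)}2\sqrt n.
\]
As $a>\beta$ are constants, the lemma follows.
\end{proof}

\subsection{The logarithmic factor}

In the next construction, the changed label selects one of polynomially many
Hamming balls. Together these balls cover almost the whole cube. A realizable
labeling, however, is compatible with few of them, even after some of its
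coordinates are deleted.

\begin{lemma}\label{lem:log}
There is $c_2>0$ such that $\psi(n,1)\ge c_2\sqrt{n\log n}$ for all
sufficiently large $n$.
\end{lemma}

\begin{proof}
Choose $m$ so that $m+1$ is a power of two in $[n^{2/5}/2,n^{2/5}]$. Let
$\mathcal C\subseteq\{-1,+1\}^m$ be the Hamming code. It contains a fraction
$1/(m+1)$ of the cube, and $B_1(\mathcal C)$ is the whole cube. Set
\[
 Q=\lfloor n^{3/5}\rfloor,\quad N=n+Qm\le2n,\quad
 u=\sqrt{\frac{0.55\,n\log n}2},\quad
 t=u-\sqrt{\frac{0.51\,n\log n}2}.
\]
By Stirling's formula, a ball of radius $n/2-u$ contains a fraction
$n^{-0.55+o(1)}$ of $\{-1,+1\}^n$. Choosing centers independently at random,
we find $z_1,\ldots,z_Q$ whose balls of this radius miss a fraction at most
$\exp(-n^{0.05-o(1)})$.

Write a vertex of $\{-1,+1\}^N$ as $(x,y)$, where $x\in\{-1,+1\}^n$ and
$y=(y_1,\ldots,y_Q)$ consists of blocks of length $m$. Let
$J(y)=\{b:y_b\in\mathcal C\}$ and
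\[
 \F=\bigl\{(x,y):\ |J(y)|\le\sqrt n,\ \text{ and }
 x\in B_{n/2-u}(\{z_b\})\text{ for some }b\in J(y)\bigr\}.
\]

We first show that $B_1(\F)$ is dense. Suppose that $|J(y)|\le\sqrt n-1$ and
that $x$ lies in the ball around some $z_b$. Changing at most one entry of
$y_b$ puts $(x,y)$ in $\F$. For uniform $y$, the variable $|J(y)|$ is binomial
with mean at most $2n^{1/5}$. By the Chernoff bound and the choice of centers,
$B_1(\F)$ misses at most $2^N/N$ vertices when $n$ is large. It therefore
spans at least $N2^{N-1}-2^N$ edges, and
\begin{equation}\label{eq:dense}
 \dens(B_1(\F))\ge N/2-1.
\end{equation}

We next show that $\lambda(\F)\le N/2-t$. Delete a set $D$ of coordinates, and
let $U$ be a subset of the resulting projection of $\F$. If $|D|\ge2t$, all
degrees are at most $N-2t$, so $|E_U|\le(N/2-t)|U|$. Assume that $|D|<2t$. At
most $Qm|U|/2$ edges of $U$ are in the directions of $y$. Each other edge lies
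in a fiber on which the undeleted part of $y$ is fixed.

On a nonempty fiber, at most $\sqrt n$ of the blocks disjoint from $D$ are
codewords, and fewer than $2t$ blocks meet $D$. Hence the fiber lies within
distance $n/2-u$ of a set of at most $\sqrt n+2t\le n^{0.51}$ projected
centers. Run the exponentially weighted forecaster through the undeleted
coordinates of $x$, with these centers as experts. This defines a rule. With
$K$ experts and at most $n$ rounds, its expected number of mistakes exceeds
that of the best expert by at most $\sqrt{(n/2)\log K}$
\cite[Theorem~2.2]{CBL}. By \eqref{eq:hall}, the fiber has density at most
\[
 \frac n2-u+\sqrt{\frac{0.51\,n\log n}2}=\frac n2-t.
\]
Adding the two kinds of edges gives $|E_U|\le(N/2-t)|U|$, as claimed.

Let $d=\lceil N/2-t\rceil\le n$. By \eqref{eq:dense} and monotonicity,
$\psi(n,1)\ge\psi(d,1)\ge t-3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
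Take an integer $k_0\ge3$ from which Lemmas~\ref{lem:one} and~\ref{lem:log}
both hold. Suppose first that $d\ge r$. Put
$j=\min(r,\lfloor d/k_0\rfloor)$ and $k=\lfloor d/j\rfloor$. Then
$j\ge r/(2k_0)$ and $k\ge\max(k_0,d/(2j))$, so
$j\sqrt k\ge\sqrt{dr/(4k_0)}$. Lemma~\ref{lem:product} gives
\[
 \phi(d,r)\ge j\phi(k,1)\ge c_1j\sqrt k,\qquad
 \psi(d,r)\ge j\psi(k,1)\ge c_2j\sqrt{k\log k}.
\]
Since $k^2\ge e+2k\ge e+d/r$, both bounds follow. If $r>d$, exchange the
roles of $d$ and $r$ and use $\phi(1,k)$ to obtain \eqref{eq:lower-vc}. In
this case $\log(e+d/r)\le2$, so \eqref{eq:lower-lambda} follows from
$\Psi\ge\Phi$.
\end{proof}

\section{The coefficient of \texorpdfstring{$d/n$}{d/n} in the PAC bound}
\label{sec:pac}

Let $\Hc\subseteq\{-1,+1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let
$(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$. For
$f:\mathcal X\to[-1,1]$, put $L(f)=\E|f(X)-Y|/2$. As in \cite{MQZ}, we assume
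measurability and that $L^*=\min_{h\in\Hc}L(h)$ is attained, say by $h^*$.

\begin{theorem}\label{thm:pac}
For every $0<\varepsilon\le1$ there are a constant $C_\varepsilon$, depending
only on $\varepsilon$, and a deterministic learner, given neither $L^*$ nor
$\delta$, whose binary output $\widehat h$ satisfies the following. For every
distribution, every $n\ge1$, and every $0<\delta\le1/2$, with probability at
least $1-\delta$,
\[
 L(\widehat h)\le L^*+(1+\varepsilon)\frac dn
 +C_\varepsilon\left(\sqrt{\frac{L^*(d+\log(1/\delta))}n}
 +\frac{\log(1/\delta)}n\right).
\]
\end{theorem}

This has the optimal order of \cite[Theorem~1]{MQZ}, where the coefficient of
$d/n$ is $2\cdot10^8$. For the expected realizable risk, Li, Long, and
Srinivasan \cite{LLS} showed that the coefficient one cannot be improved. The
proof is the suffix averaging argument of \cite{ACSZ,MQZ}, applied to
Theorem~\ref{thm:upper} with a short suffix.

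\begin{proof}
Let $\eta=\varepsilon/10$, $\ell=\log(4/\delta)$, and
$R=\sqrt{L^*(d+\ell)/n}+\ell/n$. Below, $C$ denotes constants that depend only
on $\eta$ and may change between occurrences. We may assume $n\ge2/\eta$,
since otherwise the bound is trivial. As $x\log(e+1/x)\to0$ for $x\to0$, the
last term in \eqref{eq:upper} is at most $\eta d+C\sqrt{dk}$. Hence
\[
 \out(v;\sigma)\le H(\rho_\F(v)),\qquad
 H(r)=r+(1+2\eta)d+C(\sqrt{dr}+1).
\]
Given a labeled sample $S$ and a query $x$, order all the inputs uniformly at
random and apply this orientation to the trace of $\Hc$ on them. Let
$q(x;S)\in[-1,1]$ be the mean prediction at $x$. Then $q$ is symmetric in $S$.
Its total leave-one-out loss is at most $H(r)$ on any sample on which $h^*$
makes $r$ mistakes.

Let $j=\lfloor\eta n\rfloor$. All sums below run over $n-2j<m\le n-j$. Let
$q_m$ be the score trained on the first $m-1$ observations, and put
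\[
 \widehat p=\frac1j\sum_mq_m,\qquad a_m=\frac{|q_m(X_m)-Y_m|}2.
\]
Let $N_m$ count the mistakes of $h^*$ on the first $m$ observations. Let
$\mathcal R_m$ be generated by the multiset of these observations and by the
sequence of all later ones. Then $a_m$ is measurable with respect to
$\mathcal R_{m-1}\supseteq\mathcal R_m$, and exchangeability gives
$\E[a_m\mid\mathcal R_m]\le H(N_m)/m$.

By the maximal form of Bernstein's inequality, with probability at least
$1-\delta/4$ we have $N_m\le mL^*+\sqrt{2nL^*\ell}+\ell$ for all $m\le n$.
Using $m\ge(1-2\eta)n$ and $C\sqrt{d\ell}\le\eta d+C\ell$, we obtain on this
event
\[
 \E[a_m\mid\mathcal R_m]\le u,\qquad\text{where }
 u=L^*+(1+6\eta)\frac dn+CR.
\]

For a variable $a\in[0,1]$ and real $\theta$, convexity gives
$\E e^{\theta a}\le\exp((e^\theta-1)\E a)$. Fix $0<\theta\le1$. Apply this
conditionally with $-\theta$ along increasing $m$, and with $\theta$ along
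decreasing $m$. By Markov's inequality, each of the two inequalities
\[
 (1-e^{-\theta})\sum_mL(q_m)-\ell\ \le\ \theta\sum_ma_m\ \le\
 (e^\theta-1)\sum_m\E[a_m\mid\mathcal R_m]+\ell
\]
fails with probability at most $\delta/4$. Take
$\theta=\min(1,\sqrt{\ell/(ju)})$. On the intersection of the three events,
\[
 L(\widehat p)\le e^\theta u+\frac{2\ell}{j(1-e^{-\theta})}
 \le u+6\sqrt{\frac{u\ell}j}+\frac{6\ell}j
 \le L^*+(1+7\eta)\frac dn+CR.
\]

Finally, let $\widehat h$ minimize the error on the last $j$ observations
among all thresholdings of $\widehat p$. A uniformly random threshold in
$[-1,1]$ has mean risk $L(\widehat p)$. Thus \cite[Lemma~3.3]{MQZ} gives, with
probability at least $1-\delta/4$,
\[
 L(\widehat h)\le L(\widehat p)+223000\left(
 \sqrt{\frac{L(\widehat p)\log(48/\delta)}j}+\frac{\log(48/\delta)}j\right).
\]
When all four events hold, the right side is at most $L^*+(1+8\eta)d/n+CR$.
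Since $\ell\le3\log(1/\delta)$, the theorem follows.
\end{proof}

\end{document}
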